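# The Value of a Little Price Differentiation in Vehicle Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2026) asks whether a small departure from a uniform fare must hurt someone, and finds five possible outcomes with two locations and one vehicle. We study general networks and let fares respond to the number of vehicles waiting at the origin.

Section 1 shows that with two or more vehicles, every profitable static policy with connected routing, interior prices, and differentiable inverse demand is Pareto dominated by an arbitrarily small change of this kind. To first order, the platform and the riders on every open arc gain the same percentage.

Section 2 measures how far such changes can go when demand is smooth and prices are comparable and uniformly interior. With $\rho$ locations per vehicle, fares within $O(\varepsilon)$ of a feasible fluid plan give every arc its planned rides, revenue, and surplus up to a fraction $O\big(\rho^{2/3}+(\rho/\varepsilon)\log(1+\varepsilon/\sqrt\rho)\big)$. The known static guarantees lose order $\sqrt\rho$.

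Section 3 determines, for every $\varepsilon$ and up to constant factors in the loss and in $\varepsilon$, the smallest revenue loss of *any* policy whose fares vary by at most $\varepsilon$. This also requires strongly concave revenue, a fluid optimum that serves every arc and strictly prefers not to reposition, and no loops, negligible locations, or exceptionally long trips. The constants do not depend on the fleet size, the size or shape of the network, or the travel-time distributions.

**Notation.** The model is that of Kim (2026, Section 3), without a price cap. There are $N\ge2$ locations and $K$ vehicles. Customers for arc $e\in\mathcal A$ arrive at its origin $o(e)$ as a Poisson process with rate $\Lambda_e>0$. They ride if a vehicle is waiting and their valuation exceeds the fare, and are lost otherwise. Valuations have finite mean, and their tail $\bar F_e$ is continuous, strictly decreasing where positive, and has $\bar F_e(0)=1$. We write $P_e(q)$ for the fare that a fraction $q$ of customers accept. The revenue curve and the surplus per ride are

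$$r_e(q):=qP_e(q),\qquad v_e(q):=\frac1q\int_0^qP_e(u)\,du-P_e(q),$$

with $r_e(0):=0$. Vehicles may also move empty along a second, possibly empty, set of arcs $\mathcal V$, at cost $c_e\ge0$. Trip durations are independent, and those on $e$ have an arbitrary distribution with mean $\tau_e\in[0,\infty)$. The *inventory* $X_i$ is the number of vehicles waiting at $i$, and the *availability* is the long-run probability that $X_i\ge1$.

## 1 Differentiation without losers

Elmachtoub and Kim (2026) study the effects of forcing the fares of different locations together. Kim (2026) starts from a uniform fare and lets the platform move two fares slightly apart. Everyone gains in only one of the five resulting regimes.

A fare can also depend on how scarce vehicles are at the moment. Threshold rules of this kind were studied by Banerjee et al. (2015), and Cachon et al. (2017) show that surge pricing can benefit all parties when drivers respond to demand shocks. Here demand is stationary and the fleet is fixed. Even so, an explicit rule benefits every party on every connected network. Proofs are in Appendix A.

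### 1.1 Model

A *plan* $(q,\Pi,y)$ consists of acceptance probabilities $q_e\in[0,1]$, availabilities $\Pi_i\in(0,1]$, and rates $y_e\ge0$ of empty moves. Its ride rates are $x_e:=\Lambda_eq_e\Pi_{o(e)}$, and we require the flow $(x,y)$ to be balanced at every location. Arc $e$ is *open* if $q_e>0$, and its planned revenue and surplus are then $x_eP_e(q_e)$ and $x_ev_e(q_e)$. Put

$$\lambda_i:=\sum_{e:\,o(e)=i}x_e,\qquad \lambda:=\sum_i\lambda_i,\qquad \nu:=\sum_{\mathcal A}\tau_ex_e+\sum_{\mathcal V}\tau_ey_e .$$

We take $\lambda_i>0$ for all $i$, since a location where no ride starts only passes vehicles on. The *workload* $\nu$ is the planned number of vehicles in transit.

A *local policy* for the plan is given by multipliers $w_i(1),\dots,w_i(K)>0$. When $X_i=m\geq1$, it posts the fare

$$P_e\big(q_e/w_i(m)\big)\qquad\text{on every open arc } e \text{ out of } i,$$

so $w_i(m)>1$ is a surcharge. At $m=0$ it posts the fares of $m=1$, and closed arcs keep their fares. A vehicle that ends a trip at $i$ leaves empty on an arc $e\in\mathcal V$ out of $i$ with probability $y_e$ divided by the planned flow into $i$. The system starts in the stationary distribution of Appendix A, which matters only if the plan's support is disconnected.

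### 1.2 Result

Consider a static policy, i.e., fixed fares and repositioning probabilities, under which rides start at every location and every vehicle can reach every location. Its stationary availabilities and flows form a plan, and it is the local policy $w\equiv1$ for that plan. Let $\zeta_i$ be the fraction of rides from $i$ that take the last vehicle there.

**Theorem 1.1** (No losers)**.** *Let $K\ge2$ and fix such a static policy. Suppose that on every open arc $q_e<1$ and $P_e$ is differentiable at $q_e$. For small $t>0$, use the multipliers*

$$w_i(1)=1+t(1-\zeta_i),\qquad w_i(m)=1-t\zeta_i\quad(m\ge2).$$

*There is one number $\Gamma>0$ such that each of the following equals its static value times $1+\Gamma t+o(t)$:*

*(i) the availability at every location,*

*(ii) the ride rate, revenue, and rider surplus on every open arc,*

*(iii) the rate of every empty move.*

*In particular, if the static net revenue is positive, then for all small $t>0$ the platform and the riders on every open arc are strictly better off.*

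The rule charges a little more for the last vehicle and a little less otherwise. To first order, it leaves the average fare paid on each arc unchanged. Vehicles leave crowded locations sooner and nearly empty ones later, and flow balance spreads the additional rides over all arcs in equal proportion.

No concavity is needed. The theorem applies to a uniform fare and also to the revenue-maximizing static fares, when they satisfy its hypotheses. Unlike Proposition 1.1 of Kim (2026), it concerns a change that everyone would accept, which need not be the one the platform likes best.

## 2 A guarantee for every arc

Static fares implement a plan up to a common scaling factor. Kim (2026) shows that this factor is at least $1-\sqrt{N/K}$ when $\nu\le K$, following work of Banerjee et al. (2022); see also Benjaafar and Shen (2023). Elmachtoub and Shi (2026) find the exact worst-case ratio of static to dynamic pricing. It is at least $K/(K+\min\{K-1,\sqrt{KN}\})$, and equals $K/(K+\min\{K,N\}-1)$ without travel times. This section improves the order of these losses, for every arc at once, under a regularity condition that those results do not need. Proofs are in Appendix B.

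### 2.1 The policy

**Assumption 2.1.** There is a constant $\kappa\ge4$ such that on every open arc of the plan:

(a) $2/\kappa\le q_e\le1-2/\kappa$, and $\bar F_e$ is $\kappa$-Lipschitz.

(b) On $[q_e-1/\kappa,\,q_e+1/\kappa]$, $P_e$ is twice continuously differentiable, with $1/\kappa\le P_e\le\kappa$ and $|P_e'|,|P_e''|\le\kappa$.

Linear, exponential, and logistic demand satisfy this at interior fares. From now on, $c$ and $C$ denote positive constants that depend **only on $\kappa$** and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

The policy has a *width* $\varepsilon\le1$ and a *buffer size* $k$. When $\varepsilon k\ge2$, a location with threshold $M\in\mathbb R$ uses the *ramp*

$$\log w(m)=\min\Big\{\varepsilon,\ \frac3{(m-M)^+}\Big\}-\frac1k,\qquad \frac30:=\infty. \tag{2.1}$$

Below the threshold riders pay the full surcharge, and above it the surcharge fades into a small discount. The results are stated in terms of

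$$\sigma_\varepsilon(k):=\frac{\varepsilon}{e^{\varepsilon k}-1},\qquad \ell_\varepsilon(k):=\frac1{k^2}+\sigma_\varepsilon(k),\qquad \psi_\varepsilon(n):=n^{1/3}+\frac{\log(1+\varepsilon\sqrt n)}{\varepsilon},$$

defined by their limits at $\varepsilon=0$ and $\varepsilon=\infty$. In $\ell_\varepsilon$, the first term measures the cost of moving fares and the second the probability of an empty location.

### 2.2 Result

**Theorem 2.2** (Implementing a plan)**.** *Let a plan satisfy Assumption 2.1, and let $0\le\varepsilon\le1/(2\kappa)$, $k\ge1$, and $\ell_\varepsilon(k)\le\delta<1$. If*

$$K\ge(1-\delta)\nu+11Nk,$$

*then there are a local policy and a number $\omega\ge1-\delta$ such that:*

*(i) Every fare stays within $2\kappa\varepsilon$ of its planned value.*

*(ii) All availabilities, ride rates, and rates of empty moves are exactly $\omega$ times their planned values.*

*(iii) On every open arc, revenue and rider surplus are at least $(1-C\delta)\omega$ times their planned values.*

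**Corollary 2.3** (Rates)**.** *Let Assumption 2.1 hold, $0\le\varepsilon\le1/(2\kappa)$, and $\rho:=N/K$. A local policy with fares within $2\kappa\varepsilon$ of the plan and availabilities proportional to $\Pi$ gives every arc its planned rides, revenue, and surplus, up to a fraction at most*

$$C\Big(\rho^{2/3}+\frac\rho\varepsilon\log\Big(1+\frac\varepsilon{\sqrt\rho}\Big)\Big)\ \text{ if }\nu\le K,\qquad\quad C\big(\rho^2+\rho\,e^{-\varepsilon/(44\rho)}\big)\ \text{ if }\nu\le K/2 .$$

The plan may have unequal availabilities, closed arcs, and repositioning. It may therefore be the price-fair solution of Kim's relaxation, provided Assumption 2.1 holds there. The fairness window then widens only by the fare changes in (i), while (ii) preserves all ratios of access exactly. The thresholds come from a fixed-point theorem, and we claim no running time for finding them.

## 3 The best revenue with nearly constant fares

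A platform could do much more than look at one inventory. It could track every vehicle, price by destination, and reposition in real time. This section shows that, under the conditions below, all of this improves on a local policy only by constants.

The exponents at the two ends of our formula have precedents. A cube-root loss for dynamic pricing appears in Kim and Randhawa (2018) for one queue. Balseiro et al. (2023) obtain it, up to logarithms, for stock-dependent pricing of one reusable resource. For a fixed network with deterministic travel times, Chen et al. (2024) obtain relative losses of order $K^{-1/2}$ for static prices and $K^{-2/3}$ for a dynamic policy, up to logarithms. The inverse-square tradeoff between buffer size and control cost goes back to Berry and Gallager (2002). Inventory-based controls also appear in Balseiro et al. (2021), for large hub-and-spoke networks, and in Kanoria and Qian (2024), for unknown demand.

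Our contribution is the whole tradeoff between fare variation and revenue, with a lower bound against all policies and constants that do not depend on the network. Proofs are in Appendix C.

### 3.1 Model

A *policy* may now use the entire history and randomize. It may move waiting vehicles along $\mathcal V$ at any time, at a bounded average rate. Its revenue is the limit superior of its expected average net revenue. It is *$\varepsilon$-stable* if on each arc all its fares lie in a fixed interval of length $\varepsilon$, which the platform chooses. Let $\mathcal R^*(\varepsilon)$ be the supremum of revenue over $\varepsilon$-stable policies and initial placements. Thus $\varepsilon=0$ means static fares and $\varepsilon=\infty$ means unrestricted dynamic pricing.

The benchmark is the fluid value

$$J:=\max_{q\in[0,1]^{\mathcal A},\ y\ge0}\ \sum_{\mathcal A}\Lambda_er_e(q_e)-\sum_{\mathcal V}c_ey_e\quad\text{subject to flow balance and }\nu\le K,$$

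where $\Pi\equiv1$.

**Assumption 3.1.**

(a) No arc is a loop, and every $r_e$ is concave. The fluid problem has an optimum with $y=0$ and all arcs open. This plan satisfies Assumption 2.1, and $r_e''\le-1/\kappa$ on the intervals given there.

(b) Let $\gamma\ge0$ and $\phi$ be multipliers of the fleet and balance constraints, so that $\gamma(K-\nu)=0$ and $r_e'(q_e)=\gamma\tau_e+\phi_i-\phi_j$ for $e=(i,j)\in\mathcal A$. Every $e=(i,j)\in\mathcal V$ has reduced cost $\tilde c_e:=c_e+\gamma\tau_e+\phi_i-\phi_j\ge1/\kappa$.

(c) $\lambda_i\ge\lambda/(\kappa K)$ for all $i$, and $\tau_e\le\kappa K/\lambda$ for all $e\in\mathcal A$.

Part (b) is vacuous without repositioning. Part (c) says that each location's share of traffic is worth at least $1/\kappa$ of a vehicle, and that no trip takes much longer on average than the fleet time available per ride. Travel times may be zero, and traffic may be very uneven.

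### 3.2 Result

For $k\in[1,\infty)^N$ write $|k|:=\sum_ik_i$, and define

$$\mathcal E(m):=\gamma m+\lambda\Big(\frac{(m+\nu-K)^+}{K}\Big)^2,\qquad \Phi(\varepsilon):=\min_{k\in[1,\infty)^N}\Big\{\sum_i\lambda_i\ell_\varepsilon(k_i)+\mathcal E(|k|)\Big\}.$$

Here $\mathcal E(m)$ measures the cost of keeping $m$ vehicles idle, and $\Phi$ divides them among the locations.

**Theorem 3.2** (The value of fare variation)**.** *Under Assumption 3.1, for every $\varepsilon\in[0,\infty]$,*

$$c\,\Phi(C\varepsilon)\ \le\ J-\mathcal R^*(\varepsilon)\ \le\ C\,\Phi(c\varepsilon).$$

*A local policy attains the upper bound.*

The graph enters $\Phi$ only through the volumes $\lambda_i$ and the two numbers $\nu$ and $\gamma$. A long one-way ring and a complete network therefore obey the same bounds. The policy is built from the minimizer of the convex problem $\Phi$ and the root of one scalar equation.

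**Corollary 3.3** (Closed forms)**.** *Let Assumption 3.1 hold.*

*(a) If vehicles are scarce, in the sense that $\gamma K\ge J/\kappa$, then with $n_i:=K\lambda_i/\lambda$,*

$$\frac{J-\mathcal R^*(\varepsilon)}{J}\ \asymp\ \frac1K\sum_i\Big(n_i^{1/3}+\frac{\log(1+\varepsilon\sqrt{n_i})}{\varepsilon}\Big)\qquad\text{for all }\varepsilon\in[0,\infty].$$

*(b) If $\nu\le K/2$, in particular if travel times are zero, then*

$$J-\mathcal R^*(0)\asymp\frac{\big(\sum_i\lambda_i^{1/2}\big)^2}{K},\qquad J-\mathcal R^*(\infty)\asymp\frac{\big(\sum_i\lambda_i^{1/3}\big)^3}{K^2}.$$

### 3.3 Price fairness

As in Kim (2026), normalize the fare on arc $e$ by a number $d_e$, such as its length. Call a policy *$W$-fair* if its normalized fares, over all arcs and all times, lie in one fixed window of width $W$.

Suppose that the fluid-optimal normalized fares are all equal. This happens, for example, when potential demand is balanced, valuations per mile have a common distribution, and mean travel times are proportional to distance. The fluid relaxation then assigns no cost to perfect price fairness. In the actual system it has a cost, whose order is as follows.

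**Corollary 3.4** (The cost of a narrow window)**.** *In the setting of Corollary 3.3(a), suppose that $P_e(q_e)/d_e$ is the same on all arcs, $1/\kappa\le d_e\le\kappa$, and $\lambda_i\ge\lambda/(\kappa N)$ for all $i$. With $\rho=N/K$, the smallest relative loss from $J$ among $W$-fair policies is*

$$\asymp\ \rho^{2/3}+\frac\rho W\log\Big(1+\frac W{\sqrt\rho}\Big).$$

*A policy that gives all locations exactly the same availability attains this order.*

For small $\rho$, a window narrower than $\sqrt\rho$ has the same order of loss as a uniform fare. A window of width $\rho^{1/3}\log(1/\rho)$, which tends to zero with $\rho$, already has the same order of loss as unrestricted dynamic pricing. When the window binds in the fluid problem, Corollary 2.3 still applies to a fair plan satisfying Assumption 2.1, but we prove no matching lower bound relative to that plan.

# Appendices

## A Proofs for Section 1

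Under a local policy, location $i$ releases vehicles at rate $\lambda_i/(\Pi_iw_i(m))$ when it holds $m\geq 1$ of them. All its outgoing demand rates are scaled equally, so routing does not depend on the state, and the planned flows solve the traffic equations.

We use the product-form theorem for closed networks (Baskett et al., 1975; Barbour, 1976). It gives a station with visit rate $v$ and service rates $\mu(\cdot)$ the stationary weight $\prod_{l\le m}v/\mu(l)$ for $m$ vehicles. It gives an infinite-server node with mean duration $\tau$ the weight $(v\tau)^m/m!$, whatever the distribution of the duration. With $n$ vehicles, of which $m_0$ are in transit, we obtain

$$\pi_n(m_0,\dots,m_N)=\frac1{Z_n}\frac{\nu^{m_0}}{m_0!}\prod_{i=1}^N\Big(\Pi_i^{m_i}\prod_{l=1}^{m_i}w_i(l)\Big),\qquad \sum_{i=0}^Nm_i=n.$$

Put $Z_{-1}:=0$, $\omega_n:=Z_{n-1}/Z_n$, $\omega:=\omega_K$, and $a_i:=\omega\Pi_i$. Let $Y_i$ have the law

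$$g_i(m):=\pi_{K-1}(X_i=m-1)>0,\qquad 1\le m\le K,$$

and let $U_i:=w_i(Y_i)$.

**Lemma A.1** (Stationary identities)**.**

*(i) For $1\le m\le K$, $\pi_K(X_i=m)=a_iw_i(m)g_i(m)$, so the availability at $i$ is $a_i\mathbb EU_i$. Rides and empty moves have rates $\omega x_e$ and $\omega y_e$. On an open arc $e$ out of $i$, revenue is $\omega x_e\mathbb EP_e(q_e/U_i)$ and surplus is $\omega x_e\mathbb Ev_e(q_e/U_i)$. Moreover,*

$$K=\omega\nu+\sum_i\mathbb E_{\pi_K}X_i. \tag{A.1}$$

*(ii) If every $w_j$ is nonincreasing, then $\omega_n$ is nondecreasing in $n$, and $\pi_{K-1}(X_i\ge m)\le\pi_K(X_i\ge m)$ for all $i,m$.*

Part (ii) is classical; see, e.g., Shanthikumar and Yao (1988).

*Proof.* (i) Removing one vehicle from location $i$ when it holds $m$ divides the weight of a state by $\Pi_iw_i(m)$, which gives the first formula. Rides on $e$ at inventory $m$ therefore occur at rate

$$\frac{\Lambda_eq_e}{w_i(m)}\,\pi_K(X_i=m)=\omega x_eg_i(m).$$

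This gives the ride rates, revenue, and surplus. Stationary flows are proportional to the visit rates within each component of the plan, so empty moves have rates $\omega y_e$. Removing a vehicle in transit gives $\mathbb E_{\pi_K}m_0=\omega\nu$, hence (A.1).

(ii) Extend each $w_j$ beyond $K$ by its last value. Each factor of the product form is then a positive log-concave sequence, with the transit factor omitted if $\nu=0$. Convolution preserves log-concavity (Hoggar, 1974). Hence $(Z_n)$ is log-concave, and so is the normalizing sequence $(Z_n^{-i})$ of the network without $i$. The first fact says that $\omega_n$ is nondecreasing. By the second, the ratio $\pi_{K-1}(X_i=m)/\pi_K(X_i=m)$, which is proportional to $Z^{-i}_{K-1-m}/Z^{-i}_{K-m}$, is nonincreasing in $m$. This implies the stochastic order. □

*Proof of Theorem 1.1.* At $t=0$ the availability is $\Pi_i$, so $\omega=1$ and $Z_{K-1}=Z_K$. Also $\zeta_i=g_i(1)$, and $\Pi_i<1$ because $N\ge2$.

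The law of $Y_i$ is smooth in $t$, so

$$\mathbb EU_i=1+t\big(\mathbb P(Y_i=1)-\zeta_i\big)=1+O(t^2).$$

Since $|U_i-1|\le t$, every $f$ differentiable at $1$ satisfies $\mathbb Ef(U_i)=f(1)+o(t)$. By Lemma A.1(i), each quantity in the theorem is thus its static value times $\omega+o(t)$. It remains to show that $\Gamma:=\frac{d}{dt}\log\omega\,\big|_{t=0}$ is positive.

Write $\beta_i(m):=\mathbf 1\{m=1\}-\zeta_i$. Differentiating the product form gives $\frac d{dt}\log Z_n=\sum_{i}\sum_{m\geq1}\beta_i(m)\pi_n(X_i\ge m)$ at $t=0$. There we have $\pi_n(X_i\ge m)=\Pi_i^mZ_{n-m}/Z_n$, so

$$\pi_K(X_i\ge m)-\pi_{K-1}(X_i\ge m)=g_i(m)h_i(m),\qquad h_i(m):=\frac{\Pi_i(1-\omega_{K-m})}{1-\Pi_i\omega_{K-m}}.$$

By Lemma A.1(ii), $0=\omega_0<\omega_1\le\dots\le\omega_K=1$. Since $\Pi_i<1$, the function $h_i$ is nondecreasing, and $h_i(K)>h_i(1)$ because $K\ge2$. Therefore

$$\Gamma=-\sum_{i,m}\beta_i(m)g_i(m)h_i(m)=\sum_i\zeta_i\big(\mathbb Eh_i(Y_i)-h_i(1)\big)>0.\qquad\square$$

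## B Proofs for Section 2

The next lemma bounds both tails of one inventory. It uses nothing about the rest of the network except Lemma A.1, which is why the constants do not depend on $N$.

**Lemma B.1** (One location)**.** *Let all multipliers be nonincreasing. Fix a location, drop its index, and put $s:=\pi_K(X=0)$.*

*(i) If $w$ is constant, then $s=1-aw$ and $\mathbb E_{\pi_K}X\le aw/(1-aw)$.*

*Suppose instead that $w$ is the ramp (2.1), with $\varepsilon\le1$ and $\varepsilon k\ge2$.*

*(ii) If $a\le1$, then $\mathbb E_{\pi_K}X<M^++8k$.*

*(iii) If $\mathbb EU\le1$, then $\mathbb E(\log U)^2\le42/k^2$. If also $M\ge3k$, then $s\le\sigma_\varepsilon(k)$.*

*Proof. Upper tail.* By Lemma A.1, for $1\le m\le K$,

$$\pi_K(X\ge m)=a\sum_{l\ge m}w(l)g(l)\le aw(m)\,\pi_{K-1}(X\ge m-1)\le aw(m)\,\pi_K(X\ge m-1).$$

Summing the resulting geometric bound gives (i). For the ramp, $w(m)\le e^{-1/(2k)}$ once $m\ge M+6k$. If $a\le1$, the tail probabilities thus sum to at most $M^++6k+\sum_{j\ge1}e^{-j/(2k)}<M^++8k$, which is (ii).

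*Lower tail.* Define $w$ by (2.1) for all $m\ge0$, and let $G(m):=\mathbb P(Y\le m)$. The hypothesis $\mathbb EU\le1$ says that $a\ge1-s$. Lemma A.1 gives, for all $m\ge0$,

$$G(m+1)=\pi_{K-1}(X\le m)\ge\pi_K(X\le m)\ge s+(1-s)w(m)G(m).$$

Since $G\le1$ and $s<1$, this forces $w(m)G(m)\le1$. Hence

$$G(m+1)\ \ge\ w(m)G(m)+s\big(1-w(m)G(m)\big)\ \ge\ w(m)G(m). \tag{B.1}$$

Let $f(u):=\min\{\varepsilon,3/u^+\}-1/k$. It is nonincreasing, at least $-1/k$, and nonnegative for $u\le3k$. Iterating (B.1) up to $\lceil M+3k\rceil$ and comparing the sum of the $\log w(m)=f(m-M)$ with an integral gives

$$\mathbb P(Y\le M+z)\le\exp\Big(\frac1k-\int_z^{3k}f(u)\,du\Big)\qquad(z\le3k). \tag{B.2}$$

*Second moment.* For $3/\varepsilon\le z\le3k$, the integral is $3\log(3k/z)-3+z/k$ and $z\geq1$, so the right side of (B.2) is at most $(ez/(3k))^3$. For $1/k\le u\le\varepsilon$, the event $\log U>u$ implies $Y\le M+3/u$, so it has probability at most $(e/(uk))^3$. Since $-1/k\le\log U\le\varepsilon$,

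$$\mathbb E(\log U)^2\le\frac1{k^2}+\int_{1/k}^\infty2u\Big(\frac e{uk}\Big)^3du=\frac{1+2e^3}{k^2}\le\frac{42}{k^2}.$$

*Empty location.* Let $M\ge3k$ and $n:=\lfloor M\rfloor\ge2k$. Taking $z=0$ in (B.2) gives $G(n)\le e^{1/k}(\varepsilon k)^{-3}\le\frac12$. For $0\le m<n$ we have $w(m)\ge e^{\varepsilon/2}$ and $w(m)G(m)\le G(n)\le\frac12$. So (B.1) gives $G(m+1)\ge e^{\varepsilon/2}G(m)+s/2$. Starting from $G(0)=0$,

$$\frac12\ge G(n)\ge\frac s2\cdot\frac{e^{\varepsilon n/2}-1}{e^{\varepsilon/2}-1}\ge\frac s2\cdot\frac{e^{\varepsilon k}-1}{\varepsilon}.\qquad\square$$

*Proof of Theorem 2.2. Step 1: the policy.* If $\varepsilon k<2$, take $w\equiv1$. Otherwise use the ramp everywhere, with thresholds $M\in[-3k,K]^N$. The function $\mathbb EU_i-1$ is continuous in $M$. It is negative when $M_i=-3k$, since then $w_i<1$, and positive when $M_i=K$, since then $w_i>1$.

The Poincaré–Miranda theorem (see Kulpa, 1997) says that $N$ continuous functions on an $N$-dimensional box have a common zero if the $i$th is nonpositive on the lower $i$th face and nonnegative on the upper one. Choose such a zero.

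In both cases $\mathbb EU_i=1$ for every $i$, so Lemma A.1(i) gives (ii). Also $|\log w_i|\le\varepsilon$, so $|q_e/w_i-q_e|\le2\varepsilon\le1/\kappa$, which gives (i).

*Step 2: the scaling factor.* Suppose $\omega<1-\delta$. Then every location is empty with probability $1-\omega\Pi_i>\delta\ge\sigma_\varepsilon(k)$. If $\varepsilon k<2$, Lemma B.1(i) gives $\mathbb EX_i<1/\sigma_\varepsilon(k)\le4k$. Otherwise Lemma B.1(iii) forces $M_i<3k$, and Lemma B.1(ii) gives $\mathbb EX_i<11k$. Either way, (A.1) gives $K<(1-\delta)\nu+11Nk$, a contradiction.

*Step 3: revenue and surplus.* Let $f(w)$ be $P_e(q_e/w)$ or $v_e(q_e/w)$. We claim that $|f''|\le Cf(1)$ on $[e^{-\varepsilon},e^\varepsilon]$. For $P_e$ this follows directly from Assumption 2.1. For $v_e$, the identity $(qv_e)'=-qP_e'$ bounds $v_e$ and its first two derivatives on the relevant interval by $C(1+v_e(q_e))$. The Lipschitz condition gives

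$$v_e(q_e)=\frac1{q_e}\int_{P_e(q_e)}^\infty\bar F_e(p)\,dp\ge\frac{q_e}{2\kappa}\ge\frac1{\kappa^2},$$

which proves the claim. By Lemma B.1(iii), or trivially if $w\equiv1$, $\mathbb E(U_i-1)^2\le C/k^2\le C\delta$. Since $\mathbb EU_i=1$, Taylor's theorem gives $\mathbb Ef(U_i)\ge(1-C\delta)f(1)$. Lemma A.1(i) now gives (iii). □

**Lemma B.2** (Buffer size)**.** *For $n>0$ and $\varepsilon\in[0,\infty]$,*

$$\tfrac12\psi_\varepsilon(n)\le\min_{k\ge1}\{n\ell_\varepsilon(k)+k\}\le1+3\psi_\varepsilon(n).$$

*Proof.* By continuity, take $0<\varepsilon<\infty$. Put $z:=\varepsilon\sqrt n$ and $b:=\varepsilon^{-1}\log(1+z)\le\sqrt n$. We always have $n/k^2+k\ge n^{1/3}$. Also $n\sigma_\varepsilon(k)+k\ge b$, since for $k\le b$ we have $n\sigma_\varepsilon(k)\ge n\varepsilon/z=\sqrt n$. This gives the lower bound.

For $k=1+n^{1/3}+2b$, we have $n/k^2\le n^{1/3}$ and $n\sigma_\varepsilon(k)\le z/(\varepsilon(2+z))\le b$. This gives the upper bound. □

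*Proof of Corollary 2.3.* If $\nu\le K$, let $k$ be the minimizer in Lemma B.2 for $n=1/\rho$, and let $\delta:=\ell_\varepsilon(k)+11\rho k$. For $\rho\le1$ this is at most $C\rho\,\psi_\varepsilon(1/\rho)$, the first bound.

If $\nu\le K/2$, take $k:=1/(22\rho)$ and $\delta:=\ell_\varepsilon(k)$. The inequality $\sigma_\varepsilon(k)\le e^{-\varepsilon k/2}/k$ gives the second bound.

In both cases Theorem 2.2 applies, unless $\rho>1$, $k<1$, or $\delta\ge1$. In those cases the claimed fraction exceeds one for a suitable $C$, and $w\equiv1$ suffices. □

## C Proofs for Section 3

### C.1 Preliminaries

The function $\ell_\varepsilon(k)$ is nonincreasing in both arguments. For $b\ge1$,

$$\ell_{b\varepsilon}(k/b)\le b^2\ell_\varepsilon(k),\qquad \sigma_\varepsilon(k)\le\min\Big\{\frac{e^{-\varepsilon k/2}}k,\ \frac2{\varepsilon k^2}\Big\}. \tag{C.1}$$

Assumption 3.1 gives $N\le\kappa K$ and $J\asymp\lambda$. It also gives $\gamma K=\gamma\nu=\sum_er_e'(q_e)x_e\le J$. Hence $\mathcal E(bN)\le Cb^2\lambda N/K$. By Jensen's inequality,

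$$\sum_i\frac{\lambda_i}{k_i^2}\ge\frac{\lambda N^3}{\kappa K|k|^2},\qquad\text{so}\qquad |k|\le bN\ \Longrightarrow\ \mathcal E(bN)\le Cb^4\sum_i\frac{\lambda_i}{k_i^2}. \tag{C.2}$$

Fix any policy. Give each customer two independent marks, a rank $u$ uniform on $[0,1]$, corresponding to valuation $P_e(u)$, and a trip duration. Let $Q_e(t)$ be the acceptance probability of the posted fare if the origin is nonempty just before $t$, and zero otherwise. A customer is served exactly when $u\le Q_e(t)$.

Write $\langle f\rangle:=\lim t_h^{-1}\int_0^{t_h}\mathbb Ef(t)\,dt$. Here $t_h\to\infty$ is a sequence that attains the policy's revenue $\mathcal R$, thinned so that all averages used below converge. Let $\bar x_e:=\Lambda_e\langle Q_e\rangle$, let $\bar y_e$ be the average rates of empty moves, and let $\bar\nu:=\sum\tau_e\bar x_e+\sum\tau_e\bar y_e$. Conservation of vehicles shows that $(\bar x,\bar y)$ is balanced and

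$$\bar\nu+\sum_i\langle X_i\rangle\le K. \tag{C.3}$$

For (C.3), truncate durations at $t_0$, as in Kim (2026, Proposition C.4). The truncated durations of trips started by time $t$, plus the total waiting time up to $t$, are at most $K(t+t_0)$. Take expectations, divide by $t=t_h$, and let first $h$ and then $t_0$ tend to infinity.

**Lemma C.1** (The loss)**.** *Let $B_e(Q):=r_e(q_e)+r_e'(q_e)(Q-q_e)-r_e(Q)$. Then*

$$J-\mathcal R=\gamma(K-\bar\nu)+\sum_{\mathcal A}\Lambda_e\langle B_e(Q_e)\rangle+\sum_{\mathcal V}\tilde c_e\bar y_e .$$

*Moreover, $B_e(Q)\ge c(Q-q_e)^2$ on $[0,1]$, $B_e(Q)\le C(Q-q_e)^2$ for $|Q-q_e|\le1/\kappa$, and $B_e(0)\le\kappa$.*

*Proof.* Since $\mathcal R=\sum\Lambda_e\langle r_e(Q_e)\rangle-\sum c_e\bar y_e$,

$$J-\mathcal R=\sum r_e'(q_e)(x_e-\bar x_e)+\sum\Lambda_e\langle B_e(Q_e)\rangle+\sum c_e\bar y_e.$$

Balance of the two flows gives $\sum r_e'(q_e)x_e=\gamma K$ and $\sum r_e'(q_e)\bar x_e=\gamma\bar\nu-\sum(\tilde c_e-c_e)\bar y_e$, which proves the identity.

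Taylor's theorem gives both bounds when $|Q-q_e|\le1/\kappa$. Outside that interval, convexity of $B_e$ gives $B_e(Q)\ge|Q-q_e|/(2\kappa^2)$. Finally, $B_e(0)=-q_e^2P_e'(q_e)\le\kappa$. □

### C.2 The lower bound

The difficulty is that a policy controls arrivals as well as departures and may know when vehicles will arrive. The next lemma uses only the fact that it cannot foresee a location's own future customers. Let

$$L_i:=\sum_{e\in\mathcal A\text{ at }i}\Lambda_e\langle(Q_e-q_e)^2\rangle+\sum_{e\in\mathcal V\text{ at }i}\bar y_e,$$

where the sums run over arcs that start or end at $i$.

**Lemma C.2** (Inventory and fare variation)**.** *Every $\varepsilon$-stable policy satisfies $L_i\ge c\lambda_i\,\ell_{C\varepsilon}(1+\langle X_i\rangle)$ at every location.*

*Proof.* Choose the time unit so that $\lambda_i=1$, and put $L:=L_i$ and $k:=1+\langle X_i\rangle$. Let $\mathcal O$ and $\mathcal I$ be the arcs of $\mathcal A$ out of and into $i$. They are disjoint, and $\sum_{\mathcal O\cup\mathcal I}\Lambda_e\le\kappa$ because $q_e\ge2/\kappa$.

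We consider windows $(t,t+T]$ and average over $t\in[0,t_h-T]$. Each event lies in the window for a set of $t$ of length at most $T$. The vehicles in transit at time zero thus contribute nothing in the limit.

*Step 1: $L\ge c/k^2$.* Let $D$ count the customers on $\mathcal O$ who arrive in the window with rank at most $q_e$. Let $A$ count the customers on $\mathcal I$ with rank at most $q_e$ whose trip, if served, would end in the window. Then $D$ is Poisson with mean $T$ and independent of $A$. Its largest point probability is $O(T^{-1/2})$, so $\mathbb E|A-D|\ge c_0\sqrt T$ for $T\ge1$ and an absolute constant $c_0\in(0,1]$.

The increment $X_i(t+T)-X_i(t)$ differs from $A-D$ only through empty moves and customers whose rank lies between $q_e$ and $Q_e$. By the Cauchy–Schwarz inequality, these events have average rate at most $L+\sqrt{\kappa L}$. The increment is at most $X_i(t)+X_i(t+T)$ in absolute value. Hence

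$$c_0\sqrt T\le2k+T\big(L+\sqrt{\kappa L}\big).$$

Taking $T=(4k/c_0)^2$ gives $L+\sqrt{\kappa L}\ge c_0^2/(8k)$, so $L\ge c/k^2$.

*Step 2: bounding the drift.* It remains to prove $L\ge c\sigma_{C\varepsilon}(k)$. By Step 1 and (C.1), we may assume $\varepsilon\le c_1$ and $L\le c_1/k$ for a small constant $c_1$.

Let $q_e^-$ and $q_e^+$ be the smallest and largest acceptance probabilities in the policy's fare interval, so that $q_e^+-q_e^-\le\kappa\varepsilon$. Let $s_j:=\langle\mathbf 1\{X_j=0\}\rangle$. Since $q_e^-(1-s_{o(e)})\le\langle Q_e\rangle\le q_e^+$, both $q_e^\pm$ are within $\kappa\varepsilon+s_{o(e)}$ of $\langle Q_e\rangle$. Since $Q_e=0$ when the origin is empty, $\sum_{\mathcal O\cup\mathcal I}\Lambda_es_{o(e)}\le\kappa^2L$.

Put $\alpha:=\sum_{\mathcal O}\Lambda_eq_e^-$ and $\beta:=\sum_{\mathcal I}\Lambda_eq_e^+$. The average loaded inflow and outflow at $i$ differ by at most $L$, and the outflow is within $\sqrt{\kappa L}$ of $1$. Therefore

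$$|\beta-\alpha|\le\kappa^2\varepsilon+2\kappa^2L,\qquad |\alpha-1|\le\kappa^2\varepsilon+\kappa^2L+\sqrt{\kappa L}.$$

For small $c_1$, this gives $\alpha\ge\frac12$ and $\beta\le(1+\eta)\alpha$, where $\eta:=2\kappa^2\varepsilon+1/k\le2$.

*Step 3: a burst of demand.* Let $n:=2k/\eta\in[k,2k^2]$ and $T:=n/\alpha\le4k^2$. Define $D^-$ and $A^+$ like $D$ and $A$, using $q_e^-$ and $q_e^+$ respectively. Then $D^-$ is Poisson with mean $n$ and independent of $(X_i(t),A^+)$. Also $\mathbb EA^+\le\beta T\le n+2k$.

Every customer counted by $D^-$ is served unless $i$ is empty, and at most $A^+$ loaded vehicles arrive in the window. So the number of these customers who are lost, plus the number of empty arrivals, is at least $(D^--X_i(t)-A^+)^+$.

The former sum has average at most $T(\alpha s_i+L)\le CTL$. The function $z\mapsto\mathbb E(D^--z)^+$ is convex and nonincreasing. Jensen's inequality, applied both to the expectation and to the average over $t$, gives

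$$Ck^2L\ \ge\ \mathbb E(D^--n-3k)^+\ \ge\ k\,\mathbb P(D^-\ge n+4k).$$

By Stirling's bound, $\mathbb P(D^-=j)\ge e^{-1}j^{-1/2}e^{-(j-n)^2/n}$ for $j\ge n$. The interval $[n+4k,\,n+4k+2\sqrt n]$ contains at least $\sqrt n$ integers, all at most $7n$. Hence the last probability is at least $ce^{-32k^2/n}$. Since $k^2/n=\kappa^2\varepsilon k+\frac12$, we obtain $L\ge ce^{-C\varepsilon k}/k$, and (C.1) finishes the proof. □

*Proof of the lower bound in Theorem 3.2.* Put $\bar k_i:=\langle X_i\rangle$. Each arc meets two locations, so Lemma C.1 and (C.3) give

$$J-\mathcal R\ge\gamma|\bar k|+c\sum_iL_i.$$

Also, (C.3) gives $|\bar k|+\nu-K\le\sum_{\mathcal A}\tau_e\Lambda_e(q_e-\langle Q_e\rangle)$, and Assumption 3.1 gives $\sum_{\mathcal A}\tau_e^2\Lambda_e\le\kappa^2K^2/\lambda$. By the Cauchy–Schwarz inequality,

$$\lambda\Big(\frac{(|\bar k|+\nu-K)^+}K\Big)^2\le\kappa^2\sum_iL_i .$$

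With Lemma C.2, it follows that

$$J-\mathcal R\ge c\Big(\sum_i\lambda_i\ell_{C\varepsilon}(1+\bar k_i)+\mathcal E(|\bar k|)\Big).$$

Take $k_i:=1+\bar k_i/2$. By (C.1), $\ell_{2C\varepsilon}(k_i)\le4\ell_{C\varepsilon}(1+\bar k_i)$. If $|\bar k|\ge2N$, then $\mathcal E(|k|)\le\mathcal E(|\bar k|)$. Otherwise $|k|\le2N$, and (C.2) bounds $\mathcal E(|k|)$ by a constant times $\sum_i\lambda_i/k_i^2$. In both cases $J-\mathcal R\ge c\Phi(2C\varepsilon)$. □

### C.3 The upper bound

*Proof of the upper bound in Theorem 3.2.* It suffices to treat $\varepsilon\le1$. Indeed, a $1$-stable policy is $\varepsilon$-stable for larger $\varepsilon$, and (C.1) gives $\Phi(c)\le(1+2/c)\Phi(\infty)\le(1+2/c)\Phi(c\varepsilon)$.

Put $\varepsilon':=\varepsilon/(8\kappa)$ and $\Phi:=\Phi(\varepsilon'/88)$, and let $k^*$ attain this minimum. We may assume $\Phi\le c_2\lambda$ for a small constant $c_2\le1$. Otherwise the static fluid fares suffice, since they lose at most $J\le\kappa\lambda$. Then $|k^*|\le2K$, and (C.2) gives $(N/K)^3\le4\kappa c_2$.

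*Step 1: reserving vehicles.* Let $k_i:=\max\{8\kappa,\,k_i^*/88\}$ and $I:=11|k|$. For small $c_2$,

$$I\le88\kappa N+|k^*|/8\le K/2.$$

If $|k^*|\ge176\kappa N$, then $I\le|k^*|$. Otherwise $I\le176\kappa N$, and (C.2) applies to $k^*$. Together with (C.1), this gives

$$\sum_i\lambda_i\ell_{\varepsilon'}(k_i)+\mathcal E(I)\le C\Phi. \tag{C.4}$$

Let $\theta:=\min\{1,(K-I)/\nu\}$, with $\theta:=1$ if $\nu=0$. If $\theta<1$ then $\nu>K/2$, and if $\gamma>0$ then $\nu=K$. Hence

$$\lambda(1-\theta)^2+\gamma(K-\theta\nu)\le4\mathcal E(I). \tag{C.5}$$

In particular, $1-\theta\le1/(2\kappa)$ for small $c_2$. We implement the plan $(\theta q,1,0)$, whose workload is $\theta\nu\le K-I$.

*Step 2: the policy.* Locations with $\varepsilon'k_i<2$ use the constant multiplier $e^{-1/k_i}$. The others use the ramp with width $\varepsilon'$, buffer size $k_i$, and threshold $3k_i+t$, for a common $t\ge0$.

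All multipliers satisfy $|\log w_i|\le1/(8\kappa)$, so every $\theta q_e/w_i(m)$ is within $1/\kappa$ of $q_e$. On each arc these values range over an interval of length at most $\varepsilon'$. The policy is therefore $\varepsilon$-stable.

At $t=0$ we have $\omega\ge1$. Otherwise Lemma B.1(i) and (ii) give $\mathbb EX_i<11k_i$ for all $i$, and (A.1) gives $K<\theta\nu+I\le K$.

If some location uses a ramp, then at $t=K$ its multiplier exceeds $1$ at every inventory level. Its availability $\omega\mathbb EU_i$ is at most $1$, so $\omega<1$. By continuity we can then choose $t$ with $\omega=1$. At this value $\mathbb EU_i\le1$ for every $i$, so Lemma B.1(iii) applies.

*Step 3: the loss.* In all cases $\omega\ge1$, and every location satisfies

$$\pi_K(X_i=0)\le4\sigma_{\varepsilon'}(k_i),\qquad \mathbb E_{\pi_K}\big[(\log w_i(X_i))^2;\ X_i\ge1\big]\le C/k_i^2 .$$

For a ramp this follows from Lemmas A.1(i) and B.1(iii). For a constant multiplier it follows from $1-\omega e^{-1/k_i}\le1/k_i$ and $\varepsilon'k_i<2$. Since $\bar\nu=\omega\theta\nu\ge\theta\nu$ and $\Lambda_e\le\kappa x_e$, Lemma C.1 gives

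$$J-\mathcal R\le\gamma(K-\theta\nu)+C\sum_i\lambda_i\big(\ell_{\varepsilon'}(k_i)+(1-\theta)^2\big).$$

By (C.4) and (C.5), this is at most $C\Phi$. □

### C.4 The corollaries

*Proof of Corollary 3.3.* (a) Here $\gamma\asymp\lambda/K$. Dropping the quadratic term of $\mathcal E$ and applying Lemma B.2 at each location gives $\Phi(\varepsilon)\ge c(\lambda/K)\sum_i\psi_\varepsilon(n_i)$.

Since $n_i\ge1/\kappa$, the minimizers in that lemma satisfy $k_i\le C\psi_\varepsilon(n_i)\le Cn_i$. So $|k|\le CK$ and $\mathcal E(|k|)\le C\lambda|k|/K$, which gives the reverse bound. Multiplying $\varepsilon$ by a constant changes $\psi_\varepsilon$ by at most a constant factor, so Theorem 3.2 gives the claim.

(b) Here $\gamma=0$, $\ell_0(k)\asymp k^{-1}$, and $\ell_\infty(k)=k^{-2}$. For $p\in\{1,2\}$, put

$$H_p:=K^{-p}\Big(\sum_i\lambda_i^{1/(p+1)}\Big)^{p+1}\le\lambda(N/K)^p\le C\lambda.$$

If $|k|\le2K$, Hölder's inequality gives $\sum_i\lambda_ik_i^{-p}\ge2^{-p}H_p$. Otherwise $\mathcal E(|k|)\ge\lambda\ge cH_p$.

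Conversely, take $k_i-1$ proportional to $\lambda_i^{1/(p+1)}$, with sum $K/4$. Then $\sum_i\lambda_ik_i^{-p}\le4^pH_p$. If $N\le K/4$, then $\mathcal E(|k|)=0$. Otherwise Assumption 3.1(c) gives $H_p\ge c\lambda$, while $\mathcal E(|k|)\le C\lambda$. Thus $\Phi(0)\asymp H_1$ and $\Phi(\infty)\asymp H_2$. □

*Proof of Corollary 3.4.* A $W$-fair policy is $\kappa W$-stable, and $n_i\ge1/(\kappa\rho)$. By Corollary 3.3(a), its relative loss is at least $c\rho\,\psi_W(1/\rho)$, which is the stated order.

For the upper bound, apply Corollary 2.3 to the fluid optimum with $\varepsilon:=\min\{W/(4\kappa^2),\,1/(2\kappa)\}$. Every normalized fare stays within $W/2$ of the common value, and all availabilities are equal. The relative loss is at most $C\rho\,\psi_\varepsilon(1/\rho)\le C\rho\,\psi_W(1/\rho)$. When $\varepsilon=1/(2\kappa)$, the last step uses $\psi_\varepsilon(n)\le Cn^{1/3}$. □

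## References

Santiago R. Balseiro, David B. Brown, and Chen Chen. Dynamic pricing of relocating resources in large networks. *Management Science*, 67(7):4075–4094, 2021.

Santiago R. Balseiro, Will Ma, and Wenxin Zhang. Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822, 2023.

Siddhartha Banerjee, Ramesh Johari, and Carlos Riquelme. Pricing in ride-sharing platforms: A queueing-theoretic approach. In *Proceedings of the 16th ACM Conference on Economics and Computation*, 2015.

Siddhartha Banerjee, Daniel Freund, and Thodoris Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research*, 70(3):1783–1805, 2022.

Andrew D. Barbour. Networks of queues and the method of stages. *Advances in Applied Probability*, 8(3):584–591, 1976.

Forest Baskett, K. Mani Chandy, Richard R. Muntz, and Fernando G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *Journal of the ACM*, 22(2):248–260, 1975.

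Saif Benjaafar and Xiaobing Shen. Pricing in on-demand and one-way vehicle-sharing networks. *Operations Research*, 71(5), 2023.

Randall A. Berry and Robert G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48(5):1135–1149, 2002.

Gérard P. Cachon, Kaitlin M. Daniels, and Ruben Lobel. The role of surge pricing on a service platform with self-scheduling capacity. *Manufacturing & Service Operations Management*, 19(3):368–384, 2017.

Qi Chen, Yanzhe Lei, and Stefanus Jasin. Real-time spatial–intertemporal pricing and relocation in a ride-hailing network: Near-optimal policies and the value of dynamic pricing. *Operations Research*, 2024. doi: 10.1287/opre.2022.2425.

Adam N. Elmachtoub and Hyemi Kim. Fair fares for vehicle sharing systems. *Operations Research*, 2026. doi: 10.1287/opre.2024.1043.

Adam N. Elmachtoub and Jiaqi Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.

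Stuart G. Hoggar. Chromatic polynomials and logarithmic concavity. *Journal of Combinatorial Theory, Series B*, 16(3):248–254, 1974.

Yash Kanoria and Pengyu Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science*, 70(8), 2024.

Hyemi Kim. Additional notes on "Fair Fares for Vehicle Sharing Systems". Manuscript, Columbia University, 2026.

Jeunghyun Kim and Ramandeep S. Randhawa. The value of dynamic pricing in large queueing systems. *Operations Research*, 66(2):409–425, 2018.

Władysław Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6):545–550, 1997.

J. George Shanthikumar and David D. Yao. Second-order properties of the throughput of a closed queueing network. *Mathematics of Operations Research*, 13(3):524–534, 1988.
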